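# LOCAL MAXIMIZERS AMONG THE MINIMIZERS OF GENERALIZED CONVEX VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ continuous explicitly quasiconvex criteria on an open convex subset of $\mathbb{R}^n$. Every local Pareto maximizer is known to be a global Pareto minimizer. We prove that the converse holds almost everywhere if and only if the cone of ascent directions is countably Lipschitz on the efficient set, up to a null set. This is the case when all criteria but one are convex or differentiable pseudoconvex, and also when all criteria but one have Lipschitz normal fields. For $n\ge2$ the Lipschitz condition cannot be replaced by any modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, even for two strictly quasiconvex criteria of class $C^\infty$. The proofs rest on a maximum principle: near a local Pareto maximizer, the criteria are constant along a flat of codimension at most $m-1$.

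2020 *Mathematics Subject Classification.* 90C29; 26B25; 28A75.

*Key words and phrases.* Multiobjective optimization; Explicit quasiconvexity; Maximum principle; Nikodym set.

## 1. Introduction

In scalar generalized convex optimization, interior local maximizers are degenerate objects. Bagdasar and Popovici [1] showed that such a point minimizes an explicitly quasiconvex function, which is therefore constant around it. In [2] they extended this "*local max - global min*" property to componentwise explicitly quasiconvex vector functions, for ideal, strong and weak optimality. In [3] they derived it from a general local-global principle.

In the vector case, local maximizers occur naturally. For instance, take as criteria the distances to the vertices of a triangle in the plane. The Pareto minimizers fill the closed triangle, and the local Pareto maximizers fill its interior. Two observations in [2] invite a closer look:

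- a strong local maximizer does not force the function to be locally constant [2, Example 4.13];
- if both $f$ and $-f$ are componentwise explicitly quasiconvex, then interior minimizers and interior maximizers coincide [2, Theorem 5.1].

We ask what a local maximizer does force, and *when almost every minimizer is a local maximizer*. Both questions are answered for continuous componentwise explicitly quasiconvex functions of finitely many variables.

We know of no earlier treatment of the second question. The closest results describe efficient sets through subproblems, for convex criteria (Ward [18]), explicitly quasiconvex criteria (Popovici [17]) or smooth criteria (Gebken *et al.* [12]). Others parametrize them by a simplex under strong convexity (Hamada *et al.* [13], Mizota *et al.* [15]). The measure zero theorem of Beardon and Rowat [4] concerns the outcome space, whereas we work in the decision space.

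Our starting point is that a minimizer which is not a local maximizer is the endpoint of a ray containing no other minimizer. Such points thus form a set of the kind discovered by Nikodym [16] (see also Falconer [10] and Chang *et al.* [7]). Its measure depends on how regularly the rays vary.

Section 2 fixes the notation and collects the tools. In Section 3 we show that a strong local maximizer lies inside a flat piece of a level set, of codimension at most $m-1$ (Theorem 3.2). These flats vary in a countably Lipschitz way (Theorem 3.6).

The main results are in Section 4. Theorem 4.1 characterizes the sets of strong minimizers almost all of whose points are strong local maximizers. Theorems 4.2 and 4.4 give sufficient conditions for all three concepts of optimality, in terms of normals and of gradients, respectively. Each leaves one criterion free of any assumption beyond continuity and explicit quasiconvexity.

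Section 5 shows that the exceptional criterion cannot be joined by a second one, and that Lipschitz continuity of the normals is the exact threshold (Theorem 5.1). Section 6 lists two open questions.

## 2. Preliminaries

### 2.1. Generalized convexity and multiobjective optimization

Throughout, $D\subseteq\mathbb{R}^n$ is a nonempty open convex set. An arbitrary convex domain can be replaced by its relative interior. We write $B(x,r)$ for open balls, $\mathbb{B}$ for the closed unit ball and $\mathcal{H}^k$ for Hausdorff measure. The terms "null" and "almost every" refer to Lebesgue measure, denoted by $\operatorname{vol}$.

A function $g:D\to\mathbb{R}$ is *explicitly quasiconvex* if
$$g(x)\le\max\{g(x'),g(x'')\}\quad\text{for all distinct }x',x''\in D\text{ and }x\in\,]x',x''[,$$
with strict inequality whenever $g(x')\ne g(x'')$. It is *strictly quasiconvex* if the inequality is always strict.

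**Standing assumption.** *Unless stated otherwise, $f=(f_1,\dots,f_m):D\to\mathbb{R}^m$ is continuous and its components are explicitly quasiconvex.*

For a nonempty index set $I$ we put $f_I=(f_i)_{i\in I}$. The relations $\le$ and $<$ between vectors are componentwise, and $u\lneq v$ means $u\le v$ and $u\neq v$. A point $x\in D$ is:

- an *ideal minimizer* if $f(x)\le f(x')$ for all $x'\in D$;
- a *strong (Pareto) minimizer* if no $x'\in D$ satisfies $f(x')\lneq f(x)$;
- a *weak minimizer* if no $x'\in D$ satisfies $f(x')<f(x)$.

Maximizers are defined by reversing the inequalities, and the local notions by restricting $x'$ to a neighborhood of $x$. We denote by $\mathrm{Min}(D|f)$ the set of strong minimizers and by $\mathrm{LMax}(D|f)$ the set of strong local maximizers.

Both are Borel sets. Indeed, the set of pairs $(x,x')$ with $f(x')\lneq f(x)$ is $\sigma$-compact, also under the extra condition $|x-x'|<1/k$, and so are its projections.

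**Proposition 2.1** (Bagdasar and Popovici [2, Theorems 4.6, 4.12 and 4.17]). *Every ideal (resp. strong, weak) local maximizer of $f$ in the open set $D$ is an ideal (resp. strong, weak) minimizer.*

We call $f$ *reversible on* a set $E\subseteq D$ if almost every ideal (resp. strong, weak) minimizer of $f$ that lies in $E$ is an ideal (resp. strong, weak) local maximizer.

### 2.2. Descent cones and normals

The *descent cone* of $f_i$ at $x\in D$ is
$$C_i(x)=\{s(x'-x)\mid s>0,\ x'\in D,\ f_i(x')<f_i(x)\}.$$
If $C_i(x)=\{w\mid\langle\nu,w\rangle<0\}$ for a unit vector $\nu$, we call $\nu_i(x)=\nu$ the *normal* of $f_i$ at $x$.

**Lemma 2.2.** *The following assertions hold:*

1° *$C_i(x)$ is an open convex cone not containing $0$. It is empty if and only if $x$ minimizes $f_i$. If $w\in C_i(x)$, then $f_i(x+sw)<f_i(x)$ for all small $s>0$.*

2° *If $f_i(x')\le f_i(x)$ and $C_i(x)\neq\emptyset$, then $x'-x\in\operatorname{cl}C_i(x)$.*

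3° *If $f_i(x')\le f_i(x)$, then $x-x'\notin C_i(x)$.*

4° *If $f_i$ is differentiable at $x$ and $\nabla f_i(x)\ne0$, then $\nu_i(x)=\nabla f_i(x)/|\nabla f_i(x)|$.*

*Proof.* The set $\{f_i<f_i(x)\}$ is open and convex. By explicit quasiconvexity, it contains $[x'',x'[$ whenever it contains $x''$ and $f_i(x')\le f_i(x)$. This gives 1° and 2°.

Assertion 3° follows from 2°, because $C+\operatorname{cl}C\subseteq C$ for every open convex cone $C$. For 4°, the open set $C_i(x)$ lies between $\{\langle\nabla f_i(x),\cdot\rangle<0\}$ and $\{\langle\nabla f_i(x),\cdot\rangle\le0\}$. □

We call $x$ *ordinary* if, for each $i$, either $f_i$ has a normal at $x$, or $x$ is an interior point of $\operatorname{argmin}f_i$.

**Lemma 2.3.** *Almost every point of $D$ is ordinary. Each $\nu_i$ is continuous on its domain, which is a Borel set.*

*Proof.* The boundary of the convex set $\operatorname{argmin}f_i$ is null. A nonempty cone $C_i(x)$ lies in an open half-space, and equals it if and only if $C_i(x)\cup-C_i(x)$ is dense in $\mathbb{R}^n$. Hence the points which neither minimize $f_i$ nor admit a normal form the union of the sets
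$$N_U=\{x\in D\mid C_i(x)\ne\emptyset,\ U\cap(C_i(x)\cup-C_i(x))=\emptyset\},$$
where $U$ runs over the open balls with rational radius and nonzero rational center.

For every $w$, the set $\{x\mid w\in C_i(x)\}$ is open. Thus each $N_U$ is Borel and $\nu_i$ is continuous. By Lemma 2.2 (2°), two distinct points of $N_U$ cannot differ by a multiple of the center of $U$. So $N_U$ is null, by Fubini's theorem. □

The next lemma reduces reversibility to strong optimality. Its proof uses the known Pareto reducibility argument (see [17]).

**Lemma 2.4.** *Let $E\subseteq D$. If for each nonempty $I$ almost every point of $E\cap\mathrm{Min}(D|f_I)$ belongs to $\mathrm{LMax}(D|f_I)$, then $f$ is reversible on $E$.*

*Proof.* The ideal minimizers form a convex set on which $f$ is constant, and almost all of them are interior to it. This settles the ideal case.

Strong local maximizers of $f_I$ are weak local maximizers of $f$. So it remains to show that each weak minimizer $x$ lies in some $\mathrm{Min}(D|f_I)$. The cones $C_i(x)$ have no common point. Choose a minimal $I$ with $\bigcap_{i\in I}C_i(x)=\emptyset$, and suppose that $f_I(x')\lneq f_I(x)$. By minimality, some vector $v$ belongs to $C_i(x)$ for all those $i\in I$ with $f_i(x')=f_i(x)$. By Lemma 2.2, $x'-x+sv\in\bigcap_{i\in I}C_i(x)$ for small $s>0$, a contradiction. □

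### 2.3. Lipschitz maps

A map is *countably Lipschitz* on a set $E$ if $E$ is a countable union of sets on which the map is Lipschitz. The distance between closed cones $A,A'$ is the Hausdorff distance between $A\cap\mathbb{B}$ and $A'\cap\mathbb{B}$. Recall that a Lipschitz map from a subset of $\mathbb{R}^n$ to $\mathbb{R}^k$ has a Lipschitz extension to $\mathbb{R}^n$.

We need a variant of the classical translation argument of Steinhaus.

**Lemma 2.5.** *Let $M\subseteq\mathbb{R}^n$ be a Borel set and let $w:\mathbb{R}^n\to\mathbb{R}^n$ be Lipschitz. For almost every $x\in M$ there is $s>0$ with $x+sw(x)\in M$.*

*Proof.* Put $\Phi_k(x)=x+w(x)/k$. If the assertion fails, there is a compact set $K\subseteq M$ of positive measure with $\Phi_k(K)\cap M=\emptyset$ for all $k$. Let $\Lambda$ be a Lipschitz constant of $w$. For $k>\Lambda$ we have $\operatorname{vol}\Phi_k(K)\ge(1-\Lambda/k)^n\operatorname{vol}K$. But the disjoint sets $K$ and $\Phi_k(K)$ lie in an $O(1/k)$-neighborhood of $K$, whose measure tends to $\operatorname{vol}K$. This is impossible. □

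We also use the following consequence of the coarea formula.

**Proposition 2.6** (see Federer [11, 3.1.8 and 3.2.11]). *Let $\Phi:D\to\mathbb{R}^k$ be continuous, and differentiable with rank $k$ at each point of a Borel set $G$. If $\mathcal{H}^{n-k}(G\cap\Phi^{-1}(c))=0$ for all $c\in\mathbb{R}^k$, then $G$ is null.*

## 3. The structure of local maximizers

### 3.1. A maximum principle

Define the *ascent cone* and the *constancy cone* of $f$ at $x$ by
$$A(x)=\mathbb{R}^n\setminus\bigcup_{i=1}^mC_i(x),\qquad Z(x)=\{s(x'-x)\mid s\ge0,\ f(x')=f(x)\}.$$
Thus $A(x)$ is the closed cone of all $w$ such that $f(x+sw)\ge f(x)$ whenever $s>0$ and $x+sw\in D$. It is convex at ordinary points.

If $x\in\mathrm{Min}(D|f)$, then the level set $\{f=f(x)\}$ equals the convex set $\{f\le f(x)\}$. In that case, by Lemma 2.2 (1° and 3°),
$$Z(x)\text{ is a convex cone contained in }A(x)\cap-A(x).\tag{3.1}$$

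**Lemma 3.1.** *Assume that $L=A(x)$ is a linear subspace and that $f$ is constant on a neighborhood of $x$ in $x+L$. Then, for all sufficiently small $\delta>0$:*

a) *$B(x,\delta)\subseteq D$ and $f$ is constant on $(x+L)\cap B(x,\delta)$;*

b) *for each $w\in B(0,\delta)\setminus L$ there is $i$ with $f_i(x+w)<f_i(x)$;*

c) *if $|w|<\delta$ and $f(x+w)=f(x+w')$, then $\delta\operatorname{dist}(w,L)\le|w+w'|$.*

*Proof.* For each unit vector $u\in L^\perp$ there are $i$ and $s>0$ with $f_i(x+su)<f_i(x)$. This inequality persists when $u$ is slightly moved and when $s$ is decreased. By compactness, all small $\delta$ have the following property: for each unit $u\in L^\perp$ there is $i$ such that
$$f_i(x+su')<f_i(x)\quad\text{whenever }0<s<2\delta\text{ and }|u'-u|<\delta.\tag{3.2}$$
We also require that a) hold with $2\delta$ in place of $\delta$.

Write $w\in B(0,\delta)\setminus L$ as $w=l+su$, where $l\in L$, $s=\operatorname{dist}(w,L)$ and $u\in L^\perp$ is a unit vector. Take $i$ as in (3.2). The point $x+w$ is the midpoint of $x+2l$ and $x+2su$, and $f_i(x+2su)<f_i(x)=f_i(x+2l)$. This proves b).

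By (3.2), $B(su,\delta s)\subseteq C_i(x)$. Since $L\subseteq\operatorname{cl}C_i(x)$ by Lemma 2.2 (2°), also $B(w,\delta s)\subseteq C_i(x)$. If $f(x+w')=f(x+w)$, then $w'\in C_i(x)$, hence $-w'\notin C_i(x)$. Therefore $|w+w'|\ge\delta s$. For $w\in L$, assertion c) is trivial. □

**Theorem 3.2.** *For any $x\in D$, the following assertions are equivalent:*

1° *$x\in\mathrm{LMax}(D|f)$.*

2° *$x\in\mathrm{Min}(D|f)$ and $A(x)\subseteq\operatorname{cl}Z(x)$.*

3° *$A(x)$ is a linear subspace and $f$ is constant on a neighborhood of $x$ in $x+A(x)$.*

*If they hold, then $\operatorname{codim}A(x)\le m-1$.*

*Proof.* Assume 1°. Then $x\in\mathrm{Min}(D|f)$ by Proposition 2.1. For $w\in A(x)$ and small $s>0$ we have $f(x+sw)\ge f(x)$, and local maximality forces equality. So $w\in Z(x)$, and 2° holds.

Assume 2°. By (3.1), $A(x)=\operatorname{cl}Z(x)=-A(x)$, so $A(x)$ is a subspace. A dense convex subset of this subspace must be all of it, hence $Z(x)=A(x)$. The convex set $\{f=f(x)\}$ therefore contains a segment starting at $x$ in every direction of $A(x)$, which gives 3°.

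Implication 3° ⇒ 1° follows from Lemma 3.1 a) and b).

Finally, choose vectors $a_i$ with $C_i(x)\subseteq\{\langle a_i,\cdot\rangle<0\}$. If $\dim A(x)^\perp\ge m$, there is a nonzero $w\in A(x)^\perp$ orthogonal to $a_1,\dots,a_{m-1}$ and satisfying $\langle a_m,w\rangle\ge0$. Then $w\in A(x)$, a contradiction. □

**Remark 3.3.** For $m=1$ we recover local constancy. For $2\le m\le n+1$, the bound on the codimension is attained by $f(x)=(x_1,\dots,x_{m-1},-x_1-\dots-x_{m-1})$.

The continuity of $f$ cannot be omitted from the codimension bound.

**Example 3.4.** On $\mathbb{R}^2$, let $g(x)=x_1+2\operatorname{sgn}x_1$ if $x_1\ne0$, and $g(0,x_2)=\arctan x_2$. On every line, $g$ is constant or strictly monotone. Hence $f=(g,-g)$ is componentwise explicitly quasiconvex. The origin is a strong maximizer, but its level set is a singleton.

**Corollary 3.5.** *If $f_1,\dots,f_m$ are strictly quasiconvex, then the sets of weak and of strong local maximizers both equal $\operatorname{int}\mathrm{Min}(D|f)$. They are empty when $m\le n$.*

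*Proof.* If $0\ne w\in A(x)$, strict quasiconvexity gives $f(x+sw)>f(x)$ for all small $s>0$. By Theorem 3.2, both sets therefore equal $\{x\mid A(x)=\{0\}\}$, which is empty when $m\le n$.

Let $A(x)=\{0\}$. By Lemma 3.1 b), $\min_i(f_i(x')-f_i(x))<0$ for all $x'$ on some sphere centered at $x$. By compactness, this inequality persists on the same sphere when $x$ is replaced by a nearby point $x''$. Then $A(x'')=\{0\}$. So $\mathrm{LMax}(D|f)$ is an open subset of $\mathrm{Min}(D|f)$. Conversely, interior points of $\mathrm{Min}(D|f)$ are strong local maximizers, directly from the definitions. □

### 3.2. Dependence of the flats on the point

The next result needs no differentiability of $f$. It is analogous to the Lipschitz control of transport rays in Monge's problem (Caffarelli *et al.* [5]).

**Theorem 3.6.** *The map $x\mapsto A(x)$ is countably Lipschitz on $\mathrm{LMax}(D|f)$.*

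*Proof.* Let $M_k$ be the set of strong local maximizers at which a) and c) of Lemma 3.1 hold with $\delta=1/k$. These sets cover $\mathrm{LMax}(D|f)$. Take $x,x'\in M_k$ and $l\in A(x')\cap\mathbb{B}$, and put $e=x'-x$.

Suppose that $|e|<\delta/2$, and let $w=e+\delta l/2$ and $w'=e-\delta l/2$. By a) at $x'$ we have $f(x+w)=f(x+w')$. Then c) at $x$ gives
$$\tfrac{\delta}{2}\operatorname{dist}(l,A(x))\le|e|+\operatorname{dist}(w,A(x))\le|e|+2|e|/\delta .$$
Hence $\operatorname{dist}(l,A(x))\le6k^2|e|$, an inequality which is trivial when $|e|\ge\delta/2$. By symmetry, $A$ is $6k^2$-Lipschitz on $M_k$. □

## 4. Global minimizers vs. local maximizers

### 4.1. A characterization

By the following theorem, $\mathrm{LMax}(D|f)$ is, up to a null set, the largest part of $\mathrm{Min}(D|f)$ on which the ascent cone is countably Lipschitz.

**Theorem 4.1.** *For any set $E\subseteq\mathrm{Min}(D|f)$, the following assertions are equivalent:*

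1° *Almost every point of $E$ is a strong local maximizer of $f$.*

2° *There is a null set $N$ such that $x\mapsto A(x)$ is countably Lipschitz on $E\setminus N$.*

3° *There is a countable family $\mathcal{W}$ of Lipschitz maps $\mathbb{R}^n\to\mathbb{R}^n$ such that, for almost every $x\in E$, the closed convex cone generated by $A(x)\cap\{w(x)\mid w\in\mathcal{W}\}$ contains $A(x)$.*

*Proof.* Implication 1° ⇒ 2° follows from Theorem 3.6.

For 2° ⇒ 3° we use generalized Steiner points (cf. Dentcheva [8]). By Lemma 2.3 we may assume that all points of $E\setminus N$ are ordinary. Write $E\setminus N=\bigcup_jE_j$, with $A$ Lipschitz on each $E_j$. Let $h_x$ be the support function of the compact convex set $A(x)\cap\mathbb{B}$. For $q\in\mathbb{Q}^n$ and rational $\rho>0$, fix a smooth probability density $\varphi$ supported in $B(q,\rho)$ and define
$$w_{q,\rho}(x)=\int\nabla h_x(v)\,\varphi(v)\,dv=-\int h_x(v)\,\nabla\varphi(v)\,dv .$$
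The second expression shows that $w_{q,\rho}$ is Lipschitz on each $E_j$.

Wherever it exists, $\nabla h_x(v)$ belongs to $A(x)\cap\mathbb{B}$ and satisfies $\langle v,\nabla h_x(v)\rangle=h_x(v)$. So the first expression gives
$$w_{q,\rho}(x)\in A(x)\cap\mathbb{B},\qquad\langle q,w_{q,\rho}(x)\rangle\ge h_x(q)-2\rho .$$
Hence the closed convex hull of the points $w_{q,\rho}(x)$ is $A(x)\cap\mathbb{B}$. We take for $\mathcal{W}$ one Lipschitz extension of each $w_{q,\rho}|_{E_j}$.

Assume 3°. By Lemma 2.5, for almost every $x\in\mathrm{Min}(D|f)$ and every $w\in\mathcal{W}$ there is $s>0$ with $x+sw(x)\in\mathrm{Min}(D|f)$. If moreover $w(x)\in A(x)$, then $f(x)\le f(x+sw(x))$. Equality must hold, because $x+sw(x)$ is a strong minimizer. Thus $w(x)\in Z(x)$. By (3.1), $A(x)\subseteq\operatorname{cl}Z(x)$ for almost every $x\in E$, and Theorem 3.2 yields 1°. □

### 4.2. Criteria with regular normals

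Our first sufficient condition depends only on the sublevel sets of the criteria.

**Theorem 4.2.** *Let $E\subseteq D$. Assume that, after removal of a null set, each of $\nu_1,\dots,\nu_{m-1}$ is countably Lipschitz on the part of $E$ where it is defined. Then $f$ is reversible on $E$.*

*Proof.* Every $f_I$ satisfies the same hypothesis, with at most one exceptional criterion. By Lemma 2.4, it suffices to verify assertion 3° of Theorem 4.1 for $E\cap\mathrm{Min}(D|f)$. We discard the given null set and the points which are not ordinary.

Let $J\subseteq\{1,\dots,m-1\}$, possibly empty. Where the normals $\nu_j(x)$, $j\in J$, exist and are linearly independent, let $\Pi_J(x)$ be the orthogonal projection onto their orthogonal complement. It is a smooth function of these normals, hence countably Lipschitz in $x\in E$. Let $\mathcal{W}$ consist of Lipschitz extensions of the countably many Lipschitz pieces of the maps $x\mapsto\Pi_J(x)q$, with $q\in\mathbb{Q}^n$.

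Fix $x\in E$ and $v\in A(x)$. Among the normals $\nu_i(x)$, $i<m$, which are orthogonal to $v$, choose a maximal independent family, indexed by $J$. Let $V$ be the range of $\Pi_J(x)$. Then $v\in V$, and $v$ has an open neighborhood $U$ in $V$ which misses $C_i(x)$ for all $i<m$. Consequently,
$$A(x)\cap U=U\setminus C_m(x).$$
The set $V\setminus C_m(x)$ is either $V$ or a closed half-space of $V$. So $v$ lies in the closure of the interior of $A(x)\cap U$ relative to $V$. As $\Pi_J(x)\mathbb{Q}^n$ is dense in $V$, the vector $v$ is a limit of vectors $w(x)\in A(x)$ with $w\in\mathcal{W}$. □

**Remark 4.3.** The hypothesis holds with $E=D$ if, for each $i<m$, the field $\nu_i$ is locally Lipschitz on $D\setminus\operatorname{argmin}f_i$. It is enough that $\nu_i$ have locally bounded variation there. Indeed, a function of bounded variation agrees with a Lipschitz function outside a set of arbitrarily small measure (Evans and Gariepy [9, Section 6.6]).

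### 4.3. Criteria with nonvanishing gradients

Our second condition requires no regularity of the normals. We call $x$ *regular* for $f_i$ if either $x$ minimizes $f_i$, or $f_i$ is Fréchet differentiable at $x$ with $\nabla f_i(x)\ne0$.

**Theorem 4.4.** *The function $f$ is reversible on the set of points which are regular for all criteria except at most one.*

*Proof.* Let $G(f)$ be the Borel set of those points of $\mathrm{Min}(D|f)\setminus\mathrm{LMax}(D|f)$ which are regular for all criteria except at most one. By Lemma 2.4, it suffices to prove that $\mathcal{H}^n(G(f))=0$ for every $f$ satisfying the standing assumption. We use induction on $n$. For $n=0$, the set $G(f)$ is empty.

*Step 1: decomposition.* Let $x\in G(f)$ be ordinary. The criteria without a normal at $x$ are constant near $x$. Since $x$ is not a local maximizer, some criteria do have normals. Since $x$ is a strong minimizer, these have no common descent direction. By Gordan's theorem, there is a set $I$ with
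$$0\in\operatorname{conv}\{\nu_i(x)\mid i\in I\}.\tag{4.1}$$
Take $I$ minimal and put $k=|I|-1\ge1$. All coefficients in (4.1) are then positive. Every linear relation among these normals is a multiple of this one, since otherwise we could eliminate a coefficient while keeping the others nonnegative. Hence any $k$ of the normals are independent. Moreover, there is $J\subset I$ with $|J|=k$ such that $f_j$ has a nonzero gradient at $x$ for all $j\in J$.

Fix $I$ and $J$, and let $G$ be the Borel set of ordinary points of $G(f)$ at which they have these properties. The map $f_J$ has rank $k$ on $G$. By Proposition 2.6, it suffices to show that each nonempty fiber $G_c=G\cap f_J^{-1}(c)$ satisfies $\mathcal{H}^{n-k}(G_c)=0$.

*Step 2: each fiber lies in a flat.* For $x\in G$, let $L(x)$ be the $(n-k)$-dimensional orthogonal complement of the normals $\nu_i(x)$, $i\in I$. If $w\notin L(x)$, the numbers $\langle\nu_i(x),w\rangle$, $i\in I$, take both signs. With Lemma 2.2 (2°), this gives
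$$A(x)\subseteq L(x),\qquad\{f_I\le f_I(x)\}\subseteq x+L(x).\tag{4.2}$$
As $L(x)$ misses $C_i(x)$ for $i\in I$, we also have $\{f_I\le f_I(x)\}=\{f_I=f_I(x)\}$.

The values of $f_I$ at two points of $G_c$ differ in at most one coordinate. They are therefore comparable, hence equal. So $G_c$ lies in a single convex level set $F$ of $f_I$, and $F\subseteq x+L(x)$ for all $x\in G_c$. If $\dim F<n-k$, we are done. Otherwise, the affine hull of $F$ is $x+L(x)$ for all $x\in G_c$, and the relative boundary of $F$ is $\mathcal{H}^{n-k}$-null.

*Step 3: induction.* Let $\tilde f$ be the restriction of $f$ to the relative interior of $F$, and let $x\in G_c$ belong to this relative interior. Clearly, $x$ is a strong minimizer of $\tilde f$. By (4.2), $f$ and $\tilde f$ have the same ascent cone at $x$. By Theorem 3.2 (3°), $x$ is therefore not a strong local maximizer of $\tilde f$.

If $x$ is regular for $f_i$, it is regular for $\tilde f_i$. The only case to check is that of a nonzero gradient orthogonal to $L(x)$. Then $L(x)\cap C_i(x)=\emptyset$, so $x$ minimizes $\tilde f_i$.

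Thus $x\in G(\tilde f)$, and $\mathcal{H}^{n-k}(G(\tilde f))=0$ by the induction hypothesis. □

**Corollary 4.5.** *Assume that each of $f_1,\dots,f_{m-1}$ is convex, or differentiable and pseudoconvex, or real-analytic. Then:*

1° *$f$ is reversible on $D$.*

2° *If, in addition, all criteria are strictly quasiconvex, then $\mathrm{Min}(D|f)\setminus\operatorname{int}\mathrm{Min}(D|f)$ is null.*

*Proof.* Convex functions are differentiable almost everywhere, and stationary points of convex or pseudoconvex functions are minimizers. The gradient of a nonconstant analytic function vanishes only on a null set. So almost every point is regular for $f_1,\dots,f_{m-1}$. Apply Theorem 4.4 and Corollary 3.5. □

Assertion 1° is akin to the negligibility of the relative boundaries of the faces of a convex function (see Caravenna and Daneri [6]). It cannot be explained by interior points of the efficient set, as the next example shows.

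**Example 4.6.** Let $T\subset\,]0,1[$ be a Cantor set of positive length. Let $\beta\ge0$ be a smooth function on $\mathbb{R}$ which vanishes exactly on $T$ and satisfies $|\beta''|\le1/4$. By Taylor's formula, $(\beta')^2\le\beta/2$. On $D=\,]-1,1[\,\times\,]0,1[$ define
$$f(y,z)=\big(z^2+\beta(z)y^2,\ (z-1)^2+\beta(z)y^2\big).$$
Both Hessians have nonnegative diagonal and determinant at least $\frac72\beta-2\beta\ge0$, so both criteria are convex. The set $\mathrm{Min}(D|f)=\{(y,z)\in D\mid\beta(z)y=0\}$ is nowhere dense and has positive area. By Theorem 3.2, $\mathrm{LMax}(D|f)=\,]-1,1[\,\times T$.

## 5. Sharpness of the assumptions

In this section $n=d+1\ge2$, and $\omega:\,]0,\infty[\,\to\,]0,\infty[$ is nondecreasing with $\omega(r)/r\to\infty$ as $r\to0$. An example is $\omega(r)=r(1+|\log r|)$.

**Theorem 5.1.** *Let $\Omega\subset\mathbb{R}^n$ be a bounded Borel set and let $\varepsilon>0$. There is $f=(f_1,f_2):\mathbb{R}^n\to\mathbb{R}^2$ with the following properties:*

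1° *$f_1$ and $f_2$ are strictly quasiconvex and of class $C^\infty$, and their level sets are $C^\infty$ hypersurfaces.*

2° *The normals exist everywhere, and $|\nu_i(x)-\nu_i(x')|\le\omega(|x-x'|)$ for $x\ne x'$ and $i=1,2$.*

3° *$\operatorname{vol}(\Omega\setminus\mathrm{Min}(\mathbb{R}^n|f))<\varepsilon$, but $f$ has no weak local maximizer.*

The construction combines two classical ideas. One is the repeated cutting with small loss used for Nikodym sets [10, 16]. The other is rapid alternation between prescribed velocities, as in convex integration. The resulting level sets violate Fubini's theorem in the manner of Katok's example (see Milnor [14]). The work lies in keeping them strictly convex and their normals almost Lipschitz.

### 5.1. Auxiliary results

For $\sigma:\mathbb{R}^n\to\mathbb{R}^d$, put
$$\|\sigma\|_\omega=\sup|\sigma|+\sup_{x\ne x'}\frac{|\sigma(x)-\sigma(x')|}{\omega(|x-x'|)} .$$
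A $\Lambda$-Lipschitz map $\sigma$ oscillates by at most $\min\{\Lambda r,2\sup|\sigma|\}$ at distance $r$. Therefore,
$$\text{if the }\sigma_N\text{ are uniformly Lipschitz and }\sup|\sigma_N|\to0,\text{ then }\|\sigma_N\|_\omega\to0.\tag{5.1}$$

**Lemma 5.2.** *For each nonempty compact convex set $P\subset\mathbb{R}^n$ there is a smooth convex function $W_P$ which vanishes on $P$, has positive definite Hessian outside $P$, and has bounded derivatives of every positive order.*

*Proof.* Let $\psi$ be the smooth function with $\psi(s)=0$ for $s\le0$ and $\psi''(s)=e^{-s-1/s}$ for $s>0$. Let $(v_j)$ be dense in the unit sphere, and let $h_P$ be the support function of $P$. Put
$$W_P(x)=\sum_j2^{-j}\psi(\langle v_j,x\rangle-h_P(v_j)).$$
For $x\notin P$, the vectors $v_j$ with $\langle v_j,x\rangle>h_P(v_j)$ span $\mathbb{R}^n$, so the Hessian at $x$ is positive definite. The other properties are immediate. □

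The next lemma shrinks a simplex by the factor $1-h$ at a cost of order $h^2$ only.

**Lemma 5.3.** *Let $Q\subset\mathbb{R}^d$ be a $d$-simplex, let $b$ be an affine function which is positive on $Q$, and let $0<h<1/n$. There are affine functions $p_1,\dots,p_n$, positive on $Q$, and simplices $Q_1,\dots,Q_n\subset Q$, homothetic to $Q$ with ratio $1-h$, such that*
$$\frac1n\sum_jp_j=b,\qquad\frac1n\sum_j\int_{Q_j}p_j\ge(1-h^2)(1-d^2h^2)\int_Qb .$$

*Proof.* Let $v_j$ be the vertices of $Q$ and $\lambda_j$ the barycentric coordinates, so that $b=\sum_jb(v_j)\lambda_j$. Put
$$p_j=(1-h^2)\,n\,b(v_j)\lambda_j+h^2b,\qquad Q_j=hv_j+(1-h)Q .$$
The mean of $\lambda_j$ is $1/n$ over $Q$ and $(1+dh)/n$ over $Q_j$. Hence
$$\int_{Q_j}\lambda_j=(1-h)^d(1+dh)\int_Q\lambda_j\ge(1-d^2h^2)\int_Q\lambda_j ,$$
and the conclusion follows. □

### 5.2. Configurations and their refinement

We write points of $\mathbb{R}^n$ as $(y,z)\in\mathbb{R}^d\times\mathbb{R}$. The level sets of the two criteria will be the graphs $z=g^-(t,y)$ and $z=g^+(t,y)$, indexed by $t\in\mathbb{R}$.

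A *block* is a product $I\times Q$ of a nondegenerate compact interval and a $d$-simplex. A *configuration* consists of two smooth functions $g^\pm$ on $\mathbb{R}\times\mathbb{R}^d$ and finitely many blocks with pairwise disjoint intervals. Denoting the union of the blocks by $S$, we require:

- (C1) $\inf\partial_tg^\pm>0$, and the first and second derivatives of $g^\pm$ are bounded;
- (C2) $\pm D_y^2g^\pm$ is positive definite outside $S$;
- (C3) on each block, $g^+=g^-=a(y)+t\,b(y)$, with affine $a,b$ depending on the block.

The maps $\Gamma^\pm(t,y)=(y,g^\pm(t,y))$ are diffeomorphisms onto $\mathbb{R}^n$. The *contact set* $K=\Gamma^\pm(S)$ has measure $\sum|I|\int_Qb$, summed over the blocks. The *slope fields* $\sigma^\pm$ are defined by $\sigma^\pm\circ\Gamma^\pm=\nabla_yg^\pm$. They are Lipschitz because, omitting the signs,
$$\partial_z\sigma=\frac{\partial_t\nabla_yg}{\partial_tg},\qquad D_y\sigma=D^2_yg-\partial_z\sigma\otimes\nabla_yg.\tag{5.2}$$

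**Lemma 5.4.** *Given a configuration, $0<h<1/n$, $\delta>0$ and $k\in\mathbb{N}$, there is a configuration, marked by tildes, such that:*

a) *each new block lies in an old one, with an interval at most half as long and a simplex smaller by the factor $1-h$;*

b) *$\tilde K\subseteq K$ and $\operatorname{vol}\tilde K\ge(1-n^2h^2)\operatorname{vol}K$;*

c) *$\tilde g^\pm-g^\pm$ vanishes outside the $\delta$-neighborhood of $S$, and its $y$-derivatives of orders $0,\dots,k$ are bounded by $\delta$;*

d) *$\|\tilde\sigma^\pm-\sigma^\pm\|_\omega\le\delta$.*

*Proof.* Enlarge each interval $I$ on both sides, by less than $\delta/2$, to a compact interval $I'$, keeping the intervals disjoint. The modification for a block $I\times Q$ will be supported in $I'\times\mathbb{R}^d$, so we describe it for one block.

Take $p_j$ and $Q_j$ from Lemma 5.3, and extend the indices $n$-periodically. Choose $c>0$ and a compact neighborhood $Q'$ of $Q$, inside its $\delta/2$-neighborhood, such that
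$$b,\,p_j>3c\ \text{ on }Q',\qquad|\partial_tg^\pm-b|<c\ \text{ on }I\times Q'.$$
Let $\chi:\mathbb{R}^d\to[0,1]$ be smooth, supported in $Q'$ and equal to $1$ on an open set $U\supset Q$. Let $\alpha\ge0$ be smooth, supported in $I'$ and positive on $I$.

For a large integer $N$, divide $I$ into consecutive intervals $I_1,\dots,I_{nN}$ of equal length. Let $J_l$ be the closed interval concentric with $I_l$ of length $(1-h^2)|I_l|$. The new blocks are $P_l=J_l\times Q_l$, so a) holds.

Choose smooth functions $\varphi_l:\mathbb{R}\to[0,1]$, translates of one another, supported in the interior of $I_l$ and equal to $1$ on $J_l$. Choose also a smooth partition of unity $(\theta_l)$ on $\mathbb{R}$ with $\theta_l=1$ on $J_l$. Define
$$u(t,y)=\sum_l\big(p_l(y)-b(y)\big)\int_{-\infty}^t\varphi_l,\qquad W(t,y)=\sum_l\theta_l(t)W_{P_l}(t,y),$$
$$\tilde g^\pm=g^\pm+\chi(y)\big(u\pm\eta\,\alpha(t)W\big).$$
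Here $\eta=\eta(N)>0$ is so small that all derivatives of $\eta\chi\alpha W$ of orders $0,\dots,k+2$ are bounded by $1/N$.

Any $n$ consecutive functions $p_l-b$ add up to zero. Hence $u=0$ for $t\notin I$, and $\chi u$ is $O(1/N)$ together with each of its $y$-derivatives. This gives c) for large $N$.

*Verification of (C1).* On $I_l\times Q'$ we have
$$\partial_t(g^\pm+\chi u)=(\partial_tg^\pm-b)+(1-\chi\varphi_l)\,b+\chi\varphi_l\,p_l>2c .$$
Outside $I\times Q'$, this derivative equals $\partial_tg^\pm$. So, for large $N$, $\partial_t\tilde g^\pm$ has a positive lower bound independent of $N$. The derivatives stay bounded because the modification has compact support.

*Verification of (C2).* Since $u$ is affine in $y$, on $I'\times U$ we have
$$\pm D^2_y\tilde g^\pm=\pm D^2_yg^\pm+\eta\,\alpha\,D_y^2W .$$
Both terms are positive semidefinite. The first is definite outside $I\times Q$, and the second is definite on $(I\times Q)\setminus\bigcup_lP_l$. On the compact set $I'\times(Q'\setminus U)$, the positive definite matrix $\pm D_y^2g^\pm$ is changed only by $O(1/N)$.

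*Verification of (C3) and b).* On $P_l$ we have $\tilde g^\pm=a+tb+u$. This function is affine in $y$ and has $t$-derivative $p_l$ there, so (C3) holds. For $y\in Q$, the function $a+tb+u$ increases on $I$ and agrees with $a+tb$ at the endpoints. Hence $\tilde K\subseteq K$. By Lemma 5.3,
$$\sum_l|J_l|\int_{Q_l}p_l\ \ge\ (1-h^2)^2(1-d^2h^2)\,|I|\int_Qb\ \ge\ (1-n^2h^2)\,|I|\int_Qb .$$

*Verification of d).* On $I_l\times\mathbb{R}^d$ we have $\partial_t(\chi u)=\varphi_l\,\chi\,(p_l-b)$, so $\partial_t\nabla_y\tilde g^\pm$ is bounded uniformly in $N$. The same is true of $\nabla_y\tilde g^\pm$, $D_y^2\tilde g^\pm$ and $1/\partial_t\tilde g^\pm$. By (5.2), the fields $\tilde\sigma^\pm$ are Lipschitz uniformly in $N$. At $x=\tilde\Gamma^\pm(t,y)$ we have
$$|\tilde\sigma^\pm(x)-\sigma^\pm(x)|\le|\nabla_y\tilde g^\pm-\nabla_yg^\pm|(t,y)+\operatorname{Lip}(\sigma^\pm)\,|\tilde g^\pm-g^\pm|(t,y)=O(1/N).$$
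By (5.1), assertion d) holds for large $N$. □

### 5.3. Proof of Theorem 5.1

*Step 1: iteration.* Choose a block $P=I\times Q$ with $\Omega\subseteq Q\times I$, and put $g_0^\pm=t\pm\eta W_P$. For small $\eta>0$, this is a configuration with contact set $K_0=Q\times I$. By (5.1) and (5.2), we may assume that $\|\sigma_0^\pm\|_\omega\le1/2$.

Let $h_k=1/(k+k_0)$, where $k_0\ge n$ is so large that $n^2\operatorname{vol}K_0\sum_{k\ge1}h_k^2<\varepsilon$. Note that $\prod_k(1-h_k)=0$. For $k=1,2,\dots$, apply Lemma 5.4 with $h=h_k$ and $\delta=2^{-k}$ to obtain $g_k^\pm$, $S_k$, $K_k$ and $\sigma_k^\pm$.

The functions $g_k^\pm$ and all their $y$-derivatives converge uniformly. The limits $g^\pm$ are continuous, and smooth in $y$. The slope fields converge uniformly to continuous fields $\sigma^\pm$ with
$$\|\sigma^\pm\|_\omega\le1,\qquad\sigma^\pm(y,g^\pm(t,y))=\nabla_yg^\pm(t,y).\tag{5.3}$$

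Let $S=\bigcap_kS_k$, and let $T$ be its projection on the $t$-axis. By Lemma 5.4 a), the compact set $T$ is nowhere dense, and for each $t$ there is at most one $y$ with $(t,y)\in S$. By Lemma 5.4 c), the sequences $(g_k^\pm)$ are eventually constant near each point outside $S$. So, outside $S$, the functions $g^\pm$ are smooth, $\partial_tg^\pm>0$, and $\pm D_y^2g^\pm$ is positive definite.

It follows that $g^+(t,\cdot)$ is strictly convex and $g^-(t,\cdot)$ is strictly concave. Each $g^\pm(\cdot,y)$ is nondecreasing, has positive derivative outside $T$, and agrees with $g_0^\pm(\cdot,y)$ for large $|t|$. Hence it is an increasing bijection of $\mathbb{R}$.

*Step 2: the criteria.* Define $\tau^\pm:\mathbb{R}^n\to\mathbb{R}$ by $g^\pm(\tau^\pm(y,z),y)=z$. These functions are continuous, and
$$\{\tau^-\le t\}=\{z\le g^-(t,y)\},\qquad\{\tau^+\ge t\}=\{z\ge g^+(t,y)\}.$$
The same identities hold with strict inequalities, so $\tau^-$ and $-\tau^+$ are strictly quasiconvex. By the implicit function theorem, $\tau^\pm$ is smooth wherever its value lies outside $T$.

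Choose smooth nondecreasing functions $\phi_j:\mathbb{R}\to[0,1]$ whose derivatives have compact supports in $\mathbb{R}\setminus T$, and such that the sets $\{\phi_j'>0\}$ cover $\mathbb{R}\setminus T$. Each $\phi_j\circ\tau^\pm$ is smooth on $\mathbb{R}^n$, being locally constant at the points where $\tau^\pm\in T$. Choose $0<c_j\le2^{-j}$ such that the derivatives of $c_j\phi_j\circ\tau^\pm$ up to order $j$ are bounded by $2^{-j}$ on $B(0,j)$. Then $\Phi=\sum_jc_j\phi_j$ is strictly increasing, and
$$f_1=\Phi\circ\tau^-,\qquad f_2=-\Phi\circ\tau^+$$
satisfy 1°.

The normals are $\nu_1=\mathbf n(\sigma^-)$ and $\nu_2=-\mathbf n(\sigma^+)$, where $\mathbf n(\sigma)=(-\sigma,1)/\sqrt{1+|\sigma|^2}$. The map $\mathbf n$ is $1$-Lipschitz, so 2° follows from (5.3).

*Step 3: the minimizers.* Put $K=\bigcap_kK_k$. By Lemma 5.4 b), $\operatorname{vol}(K_0\setminus K)<\varepsilon$. Let $x=(y,z)\in K$. Then $z=g_k^\pm(t_k,y)$ for some $(t_k,y)\in S_k$. Passing to a subsequence, we find $(t,y)\in S$ with $z=g^\pm(t,y)$.

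By (C3), the strictly convex function $g^+(t,\cdot)-g^-(t,\cdot)$ vanishes at $y$ together with its gradient. It is therefore positive elsewhere. If $f(y',z')\le f(x)$, then $g^+(t,y')\le z'\le g^-(t,y')$, which forces $(y',z')=x$. Thus $K\subseteq\mathrm{Min}(\mathbb{R}^n|f)$.

Finally, $m=2\le n$, so $f$ has no weak local maximizer by Corollary 3.5. This proves 3°. □

**Remark 5.5.** By Theorems 4.2 and 4.4, neither normal field in this example is Lipschitz on any subset of $\mathrm{Min}(\mathbb{R}^n|f)$ of positive measure, and both gradients vanish almost everywhere on $\mathrm{Min}(\mathbb{R}^n|f)$. Replacing either criterion by any finite convex function restores reversibility.

## 6. Conclusions

For continuous explicitly quasiconvex criteria on an open convex subset of $\mathbb{R}^n$, a strong local maximizer forces local constancy along a flat of codimension at most $m-1$. The strong "*local max - global min*" property can be reversed almost everywhere exactly where the ascent cone is countably Lipschitz, up to a null set. Convexity, differentiable pseudoconvexity, or Lipschitz normals for all criteria but one are sufficient. For $n\ge2$, smoothness is not, even with normals arbitrarily close to being Lipschitz.

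Two questions remain open. The first is whether Theorem 4.4 holds without continuity; by Example 3.4, the maximum principle does not. The second is whether Theorem 4.1 extends to nonpolyhedral ordering cones, for instance in the framework of [3].

## References

[1] O. Bagdasar and N. Popovici, *Local maximum points of explicitly quasiconvex functions*, Optim. Lett. **9** (2015), 769–777.

[2] O. Bagdasar and N. Popovici, *Local maximizers of generalized convex vector-valued functions*, J. Nonlinear Convex Anal. **18** (2017), 2229–2250.

[3] O. Bagdasar and N. Popovici, *Unifying local-global type properties in vector optimization*, J. Global Optim. **72** (2018), 155–179.

[4] A. F. Beardon and C. Rowat, *Efficient sets are small*, J. Math. Econom. **49** (2013), 367–374.

[5] L. A. Caffarelli, M. Feldman and R. J. McCann, *Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs*, J. Amer. Math. Soc. **15** (2002), 1–26.

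[6] L. Caravenna and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, J. Funct. Anal. **258** (2010), 3604–3661.

[7] A. Chang, M. Chen, S. Guo, M. Shen, T. Yang and J. Zahl, *On planar Nikodym-type sets*, arXiv:2609.39217.

[8] D. Dentcheva, *Differentiable selections and Castaing representations of multifunctions*, J. Math. Anal. Appl. **223** (1998), 371–396.

[9] L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[10] K. J. Falconer, *Sets with prescribed projections and Nikodym sets*, Proc. London Math. Soc. (3) **53** (1986), 48–64.

[11] H. Federer, *Geometric measure theory*, Springer-Verlag, New York, 1969.

[12] B. Gebken, S. Peitz and M. Dellnitz, *On the hierarchical structure of Pareto critical sets*, arXiv:1803.06864.

[13] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, *Topology of Pareto sets of strongly convex problems*, arXiv:1904.03615.

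[14] J. Milnor, *Fubini foiled: Katok's paradoxical example in measure theory*, Math. Intelligencer **19** (1997), 30–32.

[15] Y. Mizota, N. Hamada and S. Ichiki, *All unconstrained strongly convex problems are weakly simplicial*, arXiv:2106.12704.

[16] O. Nikodym, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math. **10** (1927), 116–168.

[17] N. Popovici, *Pareto reducible multicriteria optimization problems*, Optimization **54** (2005), 253–263.

[18] J. Ward, *Structure of efficient sets for convex objectives*, Math. Oper. Res. **14** (1989), 249–257.
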